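# Minimax Optimality of the Primal-Dual Method of Multipliers on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The primal-dual method of multipliers (PDMM) solves separable problems with affine edge constraints, using one local solve per node and one message per directed edge in each round. We show that on every tree, for arbitrary linearly independent edge constraints and for smooth, strongly convex costs with known constants, the best geometric rate of PDMM equals the best rate of any distributed algorithm. Rates are worst case and uniform in the dimension. The competing algorithms may be randomised, send messages of unlimited size, and make any bounded number of gradient and proximal evaluations per round. The step sizes are symmetric, possibly indefinite matrices, one per directed edge. They are obtained from a linear matrix inequality and come arbitrarily close to the optimal rate. For consensus problems on trees we give the optimal rate in closed form, with scalar step sizes that attain it. For consensus on any connected network with $N$ nodes and diameter $D$, an $\mathcal O(D)$-round procedure tunes PDMM on a spanning tree so that, with probability at least $3/4$, its convergence exponent is within a factor $\mathcal O(\log N)$ of the optimum.

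## I. INTRODUCTION

Networks of sensors, controllers and learning agents are increasingly expected to process data where it is collected. Many of their tasks are convex programs in which each node owns a cost and each link imposes an affine constraint. Often the network has no cycles, as with a server and its clients, a chain of dynamical subsystems, or a radial power grid. When communication dominates the running time, a solver is judged by how much it reduces the error in each round.

One family of solvers is based on operator splitting. PDMM was introduced by Zhang and Heusdens [1]. Sherson, Heusdens and Kleijn [2] identified it with Peaceman-Rachford splitting of a lifted dual problem. They derived a geometric convergence bound and a distributed rule for the step size that optimises this bound, and suggested that a finer rule may be needed. Many rate bounds and tuning rules exist for the related alternating direction method of multipliers [3]–[6]. For quadratic costs on a tree, PDMM terminates finitely if its parameters are computed from the exact Hessians [7], [8]. For non-quadratic costs, Peaceman-Rachford splitting has been tuned for two functions by exchanging quadratic terms between them [9], and has been analysed on a star [10]. These rate bounds do not say whether a different algorithm could be faster.

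A second line of work bounds the performance of whole classes of algorithms. Arjevani and Shamir [11] treated fully connected networks. Scaman et al. [12] gave lower bounds in terms of the diameter or the spectral gap, which accelerated methods match up to constant factors in the exponent [12], [13]. These round bounds concern consensus constraints and algorithms whose iterates stay in the span of locally computed vectors. The spectral bound is proved on one graph for each value of the gap. Optimal rates within a structured class of algorithms have also been obtained by frequency domain methods [14].

The purpose of this paper is to connect the two lines. Our main result, Theorem IV.1, concerns the general edge-constrained problem of [2] on a tree, with smooth and strongly convex costs. For each target rate there are only two possibilities. Either PDMM achieves that rate with suitable symmetric step size matrices, or no distributed algorithm improves on it uniformly in the dimension. Momentum, relaying, larger messages and randomisation therefore cannot improve on tuned PDMM in this setting. To the best of our knowledge, neither the exact optimal rate for this problem nor the optimality of PDMM has appeared in the literature. For consensus we also obtain closed forms, and a guarantee within a logarithmic factor on networks with cycles.

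Several of our tools are borrowed. Matrix parameters already appear in [1], and different parameters on the two sides of an interface are used in optimised Schwarz methods [15]. Matrix inequalities are a standard way to certify optimisation algorithms [16] and interconnected systems [17]. Our hard problems descend from Nesterov's chain [18], and we conceal them using flat regions and random rotations as in [19], [20]. The two main new steps are to reduce every certificate to an instance of PDMM, and to build a hard problem whenever no certificate exists.

Sec. II and III fix notation and background. Sec. IV states the main result. Sec. V constructs the step sizes and Sec. VI proves the lower bound. Sec. VII treats consensus and distributed parameter selection. Sec. VIII gives examples, including a network with a cycle on which the main result fails, and Sec. IX concludes.

## II. NOMENCLATURE

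The network is a connected undirected graph $(V,E)$ with $V=\{1,\dots,N\}$, $N\ge2$, hop distance $d(i,j)$ and diameter $D$. The neighbours of $i$ form the set $\mathcal N(i)$. As in [2], the subscript $i|j$ is directed and $ij$ is undirected. We set $s_{i|j}=1$ if $i<j$ and $s_{i|j}=-1$ otherwise.

An *array* is a finite column of vectors from a Hilbert space, called its rows. Matrices act on arrays from the left, and projections of the Hilbert space act on each row and are written on the right. Arrays carry the Frobenius inner product and norm. The *Gram matrix* of an array lists the inner products of its rows. The symbol $\oplus$ denotes an orthogonal sum. In every even dimension,

$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

## III. BACKGROUND

**Definition III.1.** *Function class: Given $0<\mu_i<\beta_i<\infty$, the class $\mathcal F_i$ consists of the $\mu_i$-strongly convex, $\beta_i$-smooth functions.*

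Put $c_i=(\beta_i+\mu_i)/2$ and $\ell_i=(\beta_i-\mu_i)/2$. For $f_i\in\mathcal F_i$ the map $\nabla f_i-c_iI$ is $\ell_i$-Lipschitz. So if $x$ is the difference of two points and $g$ is the difference of their gradients,

$$\ell_i^{-1}\|g-c_ix\|^2-\ell_i\|x\|^2\le0.\tag{1}$$

The left side is the quadratic form in $(x;g)$ with matrix

$$\Phi_i=\frac1{\ell_i}\begin{bmatrix}\mu_i\beta_iI&-c_iI\\-c_iI&I\end{bmatrix}.$$

Since $c_i^2-\mu_i\beta_i=\ell_i^2$, we have $(J\Phi_i)^2=I$. Half of the eigenvalues of $\Phi_i$ are positive and half are negative.

**Definition III.2.** *Lagrangian subspace: An $M$-dimensional subspace of $\mathbb R^{2M}$ is Lagrangian if $w^TJw'=0$ for all $w,w'$ in it.*

The graph $\{(v;Sv)\}$ is Lagrangian exactly when $S$ is symmetric. We also use four standard facts.

**Fact 1** (dualisation). *Let $\Omega$ be symmetric and invertible with exactly $p$ negative eigenvalues. If $\Omega$ is negative definite on a $p$-dimensional subspace $\mathcal L$, then $\Omega^{-1}$ is positive definite on $\mathcal L^\perp$.*

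Indeed, $\Omega^{-1}\mathcal L^\perp$ is the $\Omega$-orthogonal complement of $\mathcal L$, and $\Omega$ is positive definite there by Sylvester's law of inertia.

**Fact 2** ([21, Ch. 5]). *If a square matrix $B$ has no eigenvalue on the imaginary axis, then $\frac2\pi\int_0^\infty(B+t^2B^{-1})^{-1}dt$ equals the matrix sign of $B$, whose square is $I$.*

**Fact 3.** *Let $w$ be an array with at most $m$ rows in a space $\mathcal H$ of dimension $2m$.*

*(a) If its Gram matrix is $X+Y$ with $X,Y\succeq0$, then $\mathcal H$ splits into two orthogonal $m$-dimensional subspaces in which the components of $w$ have Gram matrices $X$ and $Y$.*

*(b) If its Gram matrix is $LGL^T$, with $G\succeq0$ of order at most $2m$, then $w=L\xi$ for an array $\xi$ with rows in $\mathcal H$ and Gram matrix $G$.*

In both cases one builds an array of the required form in $\mathbb R^{2m}$. It has the same Gram matrix as $w$, so an isometry maps it to $w$.

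**Fact 4** (Bourgain [22], see also [23]). *There is an absolute constant $C_B$ such that every $N$-point metric space has a random nonempty subset $S$ with*

$$\mathbb E\,|d(i,S)-d(j,S)|\ge \frac{d(i,j)}{C_B\ln N}\qquad\forall i,j.$$

## IV. PDMM AND THE OPTIMAL RATE OF DISTRIBUTED OPTIMISATION

### A. Node Based Problems

We consider

$$\min_x\ f(x)=\sum_{i\in V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=b_{ij}\quad\forall(i,j)\in E,\tag{2}$$

where $f_i\in\mathcal F_i$, $A_{i|j}\in\mathbb R^{M_{ij}\times M_i}$ and $x_i\in\mathbb R^{M_i\times n}$. We call $n$ the *width*. Width one is the problem of [2]. The choice $M_i=M_{ij}=1$, $A_{i|j}=s_{i|j}$, $b_{ij}=0$ gives consensus in $\mathbb R^n$. As is usual in the complexity theory of first order methods [18], we study guarantees that hold in every dimension, which here means for every $n$.

The *model* consists of the network, the matrices $A_{i|j}$ and the constants $\mu_i,\beta_i$. On a tree we assume that the rows of the overall constraint matrix are linearly independent. This holds for consensus, and for any feasible problem it can be arranged by deleting redundant rows. The solution $x^*$ then has unique multipliers satisfying

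$$\nabla f_i(x_i^*)=\sum_{j\in\mathcal N(i)}A_{i|j}^T\lambda_{ij}^*.$$

### B. PDMM with Directed Step Sizes

Assign a symmetric matrix $\rho_{i|j}$ of order $M_{ij}$ to each directed edge, and write $v_{i|j}(x_i)=A_{i|j}x_i-b_{ij}/2$.

---

**Algorithm 1** PDMM with directed step sizes

Initialise $z^{(0)}$. For $k=0,1,\dots$, each node $i$ performs the following steps.

1. *Primal update.* Let $x_i^{(k+1)}$ be the stationary point of
$$f_i(x_i)+\sum_{j\in\mathcal N(i)}\Big(\tfrac12\langle v_{i|j}(x_i),\rho_{i|j}v_{i|j}(x_i)\rangle-\langle z_{i|j}^{(k)},v_{i|j}(x_i)\rangle\Big).$$
2. *Dual update.* Set $\lambda_{i|j}^{(k+1)}=z_{i|j}^{(k)}-\rho_{i|j}v_{i|j}(x_i^{(k+1)})$.
3. *Transmission.* Send $z_{j|i}^{(k+1)}=\lambda_{i|j}^{(k+1)}-\rho_{j|i}v_{i|j}(x_i^{(k+1)})$ to node $j$.

---

With $\rho_{i|j}=\rho I$ this is Algorithm 3 of [2]. When the stationary points are unique, $z_{i|j}^*=\lambda_{ij}^*+\rho_{i|j}v_{i|j}(x_i^*)$ is a fixed point that produces $x^*$.

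**Remark 1.** Put $\rho_{ij}=(\rho_{i|j}+\rho_{j|i})/2$. Algorithm 1 has the same $x$ and $z$ iterates as PDMM with the undirected step sizes $\rho_{ij}$, applied to the costs

$$f_i+\tfrac12\sum_j\langle v_{i|j},(\rho_{i|j}-\rho_{ij})v_{i|j}\rangle.$$

The added terms cancel on the feasible set, so the problem is unchanged. We do not require the step sizes to be positive definite, which is why the primal update is stated as a stationarity condition. For our step sizes it always has exactly one solution.

### C. The Competing Algorithms

**Definition IV.1.** *Distributed algorithm: All nodes know the model and the width, and may share random variables. In round $k=1,2,\dots$, node $i$ makes at most $Q$ adaptive calls to its oracle, outputs an estimate $x_i^{(k)}$, and then sends arbitrary messages to its neighbours. All rules are measurable. An oracle call returns one of the following:*

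- *the value and gradient of $f_i$ at a chosen point;*
- *the solution $y$ of $\nabla f_i(y)+Sy=r$, for a chosen $r$ and a chosen linear map $S$ for which this equation has exactly one solution for every member of $\mathcal F_i$.*

The second type of call includes proximal steps and gradients of the conjugate function. The minimax error after $K$ rounds is

$$\mathcal E_K=\inf_Q\ \sup_n\ \inf_{\text{algorithms}}\ \sup_{f}\ \frac{\mathbb E\|x^{(K)}-x^*\|}{\|x^*\|+\|\nabla f(x^*)\|}.$$

The last supremum runs over the instances of (2) with $b=0$ and nonzero denominator. Restricting to $b=0$ only strengthens a lower bound.

### D. The Main Result

Let $\xi_i=(x_i;(\lambda_{ij})_{j\in\mathcal N(i)})$ collect the variables of node $i$. It has $p_i=M_i+\sum_jM_{ij}$ rows. Define matrices $E_i$ and $E_{i|j}$ by

$$E_i\xi_i=\Big(x_i;\ \sum_jA_{i|j}^T\lambda_{ij}\Big),\qquad E_{i|j}\xi_i=\big(s_{i|j}A_{i|j}x_i;\ \lambda_{ij}\big).$$

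The equation $E_{i|j}\xi_i=E_{j|i}\xi_j$ says that the edge constraint holds with $b_{ij}=0$ and that both ends use the same multiplier.

Call $\gamma\in(0,1)$ *certified* if there are scalars $\sigma_i>0$ and matrices $Z_{i|j}\succ0$ of order $2M_{ij}$ such that

$$\sum_{j\in\mathcal N(i)}E_{i|j}^T\big(Z_{j|i}-\gamma^2Z_{i|j}\big)E_{i|j}\prec\sigma_iE_i^T\Phi_iE_i\qquad\forall i\in V.\tag{3}$$

For fixed $\gamma$ this is a linear matrix inequality with one block per node, and it does not involve $n$. Let $\gamma_*$ be the infimum of the certified values.

**Theorem IV.1.** *Let the network be a tree and let the constraints be linearly independent. Then $\gamma_*<1$ and the following hold.*

*(i) For each $\gamma\in(\gamma_*,1)$ there are symmetric step sizes $\rho_{i|j}$, weights $W_{i|j}\succ0$ and a constant $C_1$, depending only on $\gamma$ and the model, with the following property. For every width, every instance of (2) and every $z^{(0)}$, Algorithm 1 is well defined and*

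$$\|z^{(k+1)}-z^*\|_W\le\gamma\|z^{(k)}-z^*\|_W,\qquad\|x^{(k+1)}-x^*\|\le C_1\gamma^k\|z^{(0)}-z^*\|,$$

*where $\|z\|_W^2=\sum_{i}\sum_{j\in\mathcal N(i)}\langle z_{i|j},W_{i|j}z_{i|j}\rangle$.*

*(ii) There is a constant $C_2>0$, depending only on the model, such that $\mathcal E_K\ge C_2\gamma_*^K$ for all $K\ge1$.*

*Consequently $\lim_{K\to\infty}\mathcal E_K^{1/K}=\gamma_*$, and this is also the infimum of the worst case rates of PDMM over its step sizes.*

## V. FROM CERTIFICATES TO STEP SIZES

Fix a certified $\gamma$. A message of PDMM has $M_{ij}$ rows, whereas $Z_{i|j}$ has rank $2M_{ij}$ and no particular structure. In this section we transform the certificate into one that describes Algorithm 1.

### A. Inertia and Symmetry of Certificates

Make the invertible change of variables $\Theta_{i|j}=Z_{j|i}-\gamma^2Z_{i|j}$. Let $\mathcal L_i\subset\mathbb R^{2p_i}$ be the range of the injective map $\xi\mapsto((E_{i|j}\xi)_j;E_i\xi)$. A certificate is then a tuple $(\Theta,\sigma)$, with all $\sigma_i>0$, such that for all directed edges and all nodes

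$$\Theta_{i|j}+\gamma^2\Theta_{j|i}\succ0,\tag{4}$$

$$\Omega_i=\operatorname{diag}\big((\Theta_{i|j})_j,\,-\sigma_i\Phi_i\big)\ \text{ is negative definite on }\mathcal L_i.\tag{5}$$

The left side of (4) equals $(1-\gamma^4)Z_{j|i}$. The certificates form a convex cone $\mathcal C$.

**Lemma V.1.** *In every certificate, $\Theta_{i|j}$ has $M_{ij}$ positive and $M_{ij}$ negative eigenvalues.*

*Proof.* Let $M_{ij}+e_{i|j}$ be the number of negative eigenvalues of $\Theta_{i|j}$. Since $\dim\mathcal L_i=p_i$ and $-\sigma_i\Phi_i$ has $M_i$ negative eigenvalues, (5) gives $\sum_je_{i|j}\ge0$ at each node.

By (4), the nonpositive spectral subspaces of $\Theta_{i|j}$ and $\Theta_{j|i}$ intersect trivially. Hence

$$e_{i|j}+e_{j|i}+\dim\ker\Theta_{i|j}+\dim\ker\Theta_{j|i}\le0.$$

Summing over nodes and over edges shows that all these inequalities are equalities and that all the kernels are trivial. Thus $e$ is antisymmetric and sums to zero at every node. Removing the leaves of the tree one at a time gives $e=0$. $\square$

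**Lemma V.2.** *There is a certificate with $\Theta_{i|j}J\Theta_{i|j}=-J$ on every directed edge.*

*Proof.* For an invertible symmetric $\Theta$ put $\Theta^\diamond=-J^T\Theta^{-1}J$, so that $J\Theta^\diamond=(J\Theta)^{-1}$. In particular $\Phi_i^\diamond=\Phi_i$. For $\mathbf a=(\Theta,\sigma)\in\mathcal C$, let $\mathbf a^\diamond$ have entries $\Theta_{i|j}^\diamond$ and $1/\sigma_i$. We claim that $\mathbf a^\diamond\in\mathcal C$. Lemma V.1 supplies the eigenvalue counts needed for the two applications of Fact 1 that follow.

First apply Fact 1 to $-\operatorname{diag}(\Theta_{i|j},\gamma^2\Theta_{j|i})$ and the subspace $\{(w;w)\}$. It gives $-\Theta_{i|j}^{-1}-\gamma^{-2}\Theta_{j|i}^{-1}\succ0$. Hence $\Theta_{j|i}^\diamond+\gamma^2\Theta_{i|j}^\diamond\succ0$, which is (4).

Next let $\hat J=\operatorname{diag}((s_{i|j}J)_j,-J)$. On two elements of $\mathcal L_i$ the bilinear form of $\hat J$ equals

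$$\sum_j\big(x^TA_{i|j}^T\lambda_j'-\lambda_j^TA_{i|j}x'\big)-\big(x^Tg'-g^Tx'\big),$$

where $g=\sum_jA_{i|j}^T\lambda_j$ and likewise for $g'$. This is zero, so $\hat J\mathcal L_i=\mathcal L_i^\perp$. By Fact 1,

$$-\hat J^T\Omega_i^{-1}\hat J=\operatorname{diag}\big((\Theta_{i|j}^\diamond)_j,\,-\sigma_i^{-1}\Phi_i\big)$$

is negative definite on $\mathcal L_i$. This is (5), and the claim follows.

Therefore $\mathbf a+t^2\mathbf a^\diamond\in\mathcal C$ for every $t\ge0$. Write $B=J\Theta_{i|j}$. By Lemma V.1 the matrix $B+t^2B^{-1}$ is invertible for all $t\geq 0$, so $B$ has no eigenvalue on the imaginary axis. Define

$$\mathbf a^\#=\frac2\pi\int_0^\infty(\mathbf a+t^2\mathbf a^\diamond)^\diamond\,dt.$$

The integrand is continuous, decays as $t^{-2}$, and satisfies the strict linear inequalities that define $\mathcal C$. Hence $\mathbf a^\#\in\mathcal C$. By Fact 2, $(J\Theta_{i|j}^\#)^2=I$, which is the required identity. $\square$

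### B. Extracting the Step Sizes

**Lemma V.3.** *There are symmetric $\rho_{i|j}$, matrices $W_{i|j}\succ0$ and scalars $\sigma_i>0$ such that (3) holds with*

$$Z_{i|j}=F_{i|j}^TW_{i|j}F_{i|j},\qquad F_{i|j}=\begin{bmatrix}s_{i|j}\rho_{i|j}&I\end{bmatrix}.$$

*Proof.* Take the certificate of Lemma V.2 and fix an edge. By (4), $\Theta_{i|j}+\Theta_{j|i}\succ0$. Some basis $(w_k)$ therefore diagonalises both forms, with diagonal values $\alpha_k$ and $\alpha_k'$ satisfying $\alpha_k+\alpha_k'>0$. By Lemma V.1 the indices split into two sets of size $M_{ij}$,

$$I_+=\{k:\alpha_k>0>\alpha_k'\},\qquad I_-=\{k:\alpha_k'>0>\alpha_k\}.$$

We have $\Theta_{i|j}w_k=(\alpha_k/\alpha_k')\Theta_{j|i}w_k$. Applying the identity of Lemma V.2 to both matrices gives

$$w_k^TJw_l=\frac{\alpha_k\alpha_l}{\alpha_k'\alpha_l'}\,w_k^TJw_l.$$

The ratio $|\alpha_k/\alpha_k'|$ is above one on $I_+$ and below one on $I_-$. Hence each of the two index sets spans a Lagrangian subspace.

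The forms $Z_{i|j}$ and $Z_{j|i}$ are diagonal in the same basis, and $Z_{i|j}$ has the strictly smaller entry on $I_+$ and the strictly larger entry on $I_-$. Subtract their entrywise minimum $Z_0\succ0$ from both. This lowers $\Theta_{i|j}$ and $\Theta_{j|i}$ by $(1-\gamma^2)Z_0$, so (3) is preserved. The new matrices are positive semidefinite and their kernels are the two Lagrangian subspaces. Do this on every edge.

It remains to make each kernel a graph. Replace every $Z_{i|j}$ by $R^TZ_{i|j}R$, where $R=I\cos\phi+J\sin\phi$. For small $\phi$ the strict inequality (3) persists, and the kernels remain Lagrangian because $R^TJR=J$.

If the columns of $(X;Y)$ form a basis of a kernel, then the new kernel has a basis with upper block $X\cos\phi-Y\sin\phi$. Since $X^TY=Y^TX$,

$$(X-\mathrm iY)^H(X-\mathrm iY)=X^TX+Y^TY\succ0.$$

The polynomial $t\mapsto\det(X-tY)$ is therefore nonzero, and the upper block is invertible for all small $\phi\ne0$. Each kernel is then the graph of a symmetric matrix, which we name $-s_{i|j}\rho_{i|j}$. Thus $\ker Z_{i|j}=\ker F_{i|j}$, which gives the factorisation. $\square$

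### C. Contraction of PDMM

**Lemma V.4.** *With these step sizes and weights, the conclusions of Theorem IV.1(i) hold for $\gamma$.*

*Proof.* Let $S_i=\sum_jA_{i|j}^T\rho_{i|j}A_{i|j}$. Evaluate (3) at $x\ne0$ and $\lambda_{ij}=-\rho_{i|j}A_{i|j}x$. The terms containing $Z_{i|j}$ vanish, so the left side is nonnegative. The right side is then positive, which means that $\|(S_i+c_iI)x\|>\ell_i\|x\|$.

The primal update has the form $\nabla f_i(x)+S_ix=r$, with $r$ affine in $z$. Equivalently,

$$x=(S_i+c_iI)^{-1}\big(r+c_ix-\nabla f_i(x)\big).$$

The right side is a contraction in $x$. The update thus has a unique solution, which is Lipschitz in $z$ with a constant independent of $n$ and $f_i$.

Now let $\xi_i$ be the deviation of $(x_i^{(k+1)};(\lambda_{i|j}^{(k+1)})_j)$ from its optimal value. Steps 2 and 3 of Algorithm 1 give

$$F_{i|j}E_{i|j}\xi_i=z_{i|j}^{(k)}-z_{i|j}^*,\qquad F_{j|i}E_{i|j}\xi_i=z_{j|i}^{(k+1)}-z_{j|i}^*.$$

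By step 1, $E_i\xi_i$ consists of a difference of points and the difference of their gradients. Apply (3) to each column of $\xi_i$ and sum over columns and nodes. By (1),

$$\|z^{(k+1)}-z^*\|_W^2-\gamma^2\|z^{(k)}-z^*\|_W^2\le0.$$

The primal bound follows from the Lipschitz dependence on $z$. $\square$

## VI. A MATCHING LOWER BOUND

### A. Obstructions

Call a family of matrices $G_i\succeq0$ of order $p_i$, not all zero, an *obstruction* for $\gamma$ if, with $G_{i|j}=E_{i|j}G_iE_{i|j}^T$,

$$\operatorname{tr}(\Phi_iE_iG_iE_i^T)\le0,\qquad G_{j|i}\succeq\gamma^2G_{i|j}\tag{6}$$

for all nodes and all directed edges.

**Lemma VI.1.** *If $\gamma\in(0,1)$ is not certified, then it has an obstruction.*

*Proof.* As $Z$ and $\sigma$ vary, the left sides of (3) minus the right sides form a convex cone of tuples of matrices. This cone misses the open cone of negative definite tuples. Separating the two gives $G_i\succeq0$, not all zero, with

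$$\sum_i\sum_{j\in\mathcal N(i)}\operatorname{tr}\big(Z_{i|j}(G_{j|i}-\gamma^2G_{i|j})\big)-\sum_i\sigma_i\operatorname{tr}(\Phi_iE_iG_iE_i^T)\ge0$$

for all $Z_{i|j}\succ0$ and $\sigma_i>0$. These variables are independent, so (6) follows. $\square$

### B. Hard Problems from Obstructions

We now use an obstruction to build a solution that each node can only uncover one layer at a time.

**Lemma VI.2.** *If $\gamma\in(0,1)$ has an obstruction, then $\mathcal E_K\ge C_2\gamma^K$ for some $C_2>0$ and all $K\ge1$.*

*Proof.* Fix $K$ and $Q$. Below, $C$ denotes constants that depend only on the model, $\gamma$ and the obstruction.

*Step 1: Layers.* Let $m=2\max_ip_i$ and $\mathcal H=\ell_2(\mathbb Z;\mathbb R^{2m})$. For each node we construct a decomposition $\mathcal H=\bigoplus_{t\in\mathbb Z}\mathcal H_{i,t}$ into layers of dimension $2m$. We also construct arrays $\xi_{i,t}$ with rows in $\mathcal H_{i,t}$ and Gram matrices $\gamma^{2t}G_i$.

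At node 1, use the coordinate blocks and any such arrays. Proceed outwards along the tree. Suppose that $i$ has been treated and its neighbour $j$ has not. By (6), the matrices

$$X=\frac{G_{j|i}-\gamma^2G_{i|j}}{1-\gamma^4},\qquad Y=\frac{G_{i|j}-\gamma^2G_{j|i}}{1-\gamma^4}$$

are positive semidefinite. They satisfy $G_{i|j}=Y+\gamma^2X$ and $G_{j|i}=X+\gamma^2Y$. By Fact 3(a) we may write

$$\mathcal H_{i,t}=\mathcal Y_t\oplus\mathcal X_{t+1},\qquad E_{i|j}\xi_{i,t}=w_t+w_{t+1}',$$

where $w_t$ has rows in $\mathcal Y_t$ and Gram matrix $\gamma^{2t}Y$, and $w_t'$ has rows in $\mathcal X_t$ and Gram matrix $\gamma^{2t}X$.

Regroup these pieces by setting $\mathcal H_{j,t}=\mathcal X_t\oplus\mathcal Y_{t+1}$. The array $w_t'+w_{t+1}$ has Gram matrix $\gamma^{2t}G_{j|i}$. Fact 3(b) provides $\xi_{j,t}$ with

$$E_{j|i}\xi_{j,t}=w_t'+w_{t+1}.$$

As the network is a tree, this procedure treats every edge exactly once. Layer $t$ of either endpoint lies in the sum of layers $t-1$ and $t+1$ of the other. Hence, for all nodes $i$ and $j$,

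$$\mathcal H_{i,t}\perp\mathcal H_{j,t'}\quad\text{whenever }|t-t'|>d(i,j).\tag{7}$$

*Step 2: Truncation.* For $T\ge K$ let $\Pi$ project onto $\mathcal H'=\bigoplus_{t=-D}^{T+D}\mathcal H_{1,t}$. By (7), $\mathcal H'$ contains every $\mathcal H_{i,t}$ with $1\le t\le T$. It is orthogonal to those with $t<-2D$ or $t>T+2D$. Define the finite sums

$$\bar\xi_i=\sum_t\xi_{i,t}\Pi=\xi_i^-+\sum_{t=1}^T\xi_{i,t}+\xi_i^+,$$

where $\xi_i^-$ collects the terms with $t\le0$ and $\xi_i^+$ those with $t>T$. Then $\|\bar\xi_i\|\le C$ and $\|\xi_i^+\|\le C\gamma^T$. The rows of $\xi_i^\pm$ are orthogonal to $\mathcal H_{i,1},\dots,\mathcal H_{i,T}$.

On each edge, $E_{i|j}\bar\xi_i$ and $E_{j|i}\bar\xi_j$ both equal $\sum_t(w_t+w_t')\Pi$. The $\bar\xi_i$ therefore define a feasible point $\bar x$ for $b=0$, together with common multipliers $\bar\lambda$. Write $(x_{i,t};g_{i,t})$, $(x_i^\pm;g_i^\pm)$ and $(\bar x_i;\bar g_i)$ for the images under $E_i$ of the corresponding arrays. By (6), every pair $(x_{i,t};g_{i,t})$ satisfies (1).

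Some node $i_0$ has $\|x_{i_0,t}\|=a\gamma^t$ with $a>0$ determined by $G_{i_0}$. Otherwise all $x_{i,t}$ would vanish, and so would all $g_{i,t}$ by (1). Independence of the constraints would then give $\bar\lambda=0$. This would force every $\xi_{i,1}$, and hence every $G_i$, to be zero.

*Step 3: Costs.* Put $L_i=2\ell_i$ and $q_{i,t}=g_{i,t}-\mu_ix_{i,t}$. Inequality (1) reads $\|q_{i,t}\|^2\le L_i\langle q_{i,t},x_{i,t}\rangle$. Define

$$u_{i,t}=q_{i,t}/\sqrt{\langle q_{i,t},x_{i,t}\rangle},$$

with $u_{i,t}=0$ if $q_{i,t}=0$. For fixed $i$ and $1\le t\le T$ these arrays are mutually orthogonal, with

$$\|u_{i,t}\|^2\le L_i,\qquad\langle u_{i,t},\bar x_i\rangle u_{i,t}=q_{i,t}.\tag{8}$$

Embed $\mathcal H'$ in $\mathbb R^n$ by a uniformly random linear isometry $U$, and identify all arrays with their images. For $0<\eta<1/2$ set

$$f_i(x)=\frac{\mu_i+\eta L_i}2\|x\|^2+\langle g_i^--\mu_ix_i^-,x\rangle+(1-2\eta)\chi(x)\varphi_i(x),$$

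$$\varphi_i(x)=\frac12\sum_{t=1}^T\max\big(|\langle u_{i,t},x\rangle|-\eta,\,0\big)^2.$$

Here $\chi$ is a smooth radial cutoff with values in $[0,1]$. It equals one for $\|x\|\le R_0=1+\max_i\|\bar x_i\|$, vanishes for $\|x\|\ge R_1$, and satisfies

$$\|\nabla\chi(x)\|\le\frac\eta{3\|x\|},\qquad\|\nabla^2\chi(x)\|_{\rm op}\le\frac\eta{3\|x\|^2}.$$

A sufficiently slowly varying function of $\ln\|x\|$ has these properties, with $R_1$ independent of $n$.

The function $\varphi_i$ is convex and $L_i$-smooth, with $0\le\varphi_i(x)\le L_i\|x\|^2/2$ and $\|\nabla\varphi_i(x)\|\le L_i\|x\|$. The gradient of $\chi\varphi_i$ is locally Lipschitz, and almost everywhere its Hessian differs from $\chi\nabla^2\varphi_i$ by at most $\eta L_i$ in operator norm. The Hessian of $f_i$ thus lies between $\mu_iI$ and $\beta_iI$, so $f_i\in\mathcal F_i$. The same holds for the function $f_i^{[k]}$ obtained by keeping only the terms $t<k$ in $\varphi_i$.

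By (8), as $\eta\to0$ we have $\nabla f_i(\bar x_i)-\bar g_i\to\mu_ix_i^+-g_i^+$, which has norm at most $C\gamma^T$. Both $\bar g$ and $\nabla f(x^*)$ are orthogonal to the feasible subspace, so strong convexity gives

$$\|x^*-\bar x\|\le\|\nabla f(\bar x)-\bar g\|/\min_i\mu_i.$$

Choose $T$ large and then $\eta$ small, independently of $n$ and $U$, so that

$$\|x^*-\bar x\|\le a\gamma^K/4,\qquad0<\|x^*\|+\|\nabla f(x^*)\|\le C.\tag{9}$$

*Step 4: Information.* Given an algorithm, consider an *ideal run* in which the oracle of node $i$ uses $f_i^{[k]}$ in round $k$. A *test point* is a point at which a gradient is requested, a solution returned by an oracle, or an output.

In the ideal run, a test point $y$ of node $i$ in round $k$ is determined by the randomness of the algorithm and by the images under $U$ of the following arrays:

- $\xi_j^-$ with $d(i,j)\le k-1$;
- $u_{j,t'}$ with $t'\le k-1-d(i,j)$.

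Fix $t$ with $k\le t\le T$. By (7), and because $\mathcal H_{i,t}\subset\mathcal H'$, all rows of these arrays are orthogonal to $\mathcal H_{i,t}$.

Condition on the randomness of the algorithm and on the restriction of $U$ to the orthogonal complement of $\mathcal H_{i,t}$ in $\mathcal H'$. Then $y$ is fixed, while $U\mathcal H_{i,t}$ is a uniformly random $2m$-dimensional subspace of a space of dimension at least $n-\dim\mathcal H'$. Its projection $\Pi_{i,t}$ therefore satisfies, conditionally,

$$\mathbb E\|y\Pi_{i,t}\|^2\le\frac{2m}{n-\dim\mathcal H'}\|y\|^2.$$

Fix $\varepsilon>0$. There are at most $NK(Q+1)T$ pairs of a test point and a layer in the first $K$ rounds. By Markov's inequality and a union bound, for $n$ large enough (independently of the algorithm) we have, with probability at least $1/2$,

$$\|y\Pi_{i,t}\|\le\varepsilon\|y\|\quad\text{for all these pairs}.\tag{10}$$

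Take $\varepsilon$ so small that $\varepsilon R_1\sqrt{L_i}\le\eta$ for all $i$, and suppose that (10) holds. At each test point, either $\|y\|\ge R_1$ or $|\langle u_{i,t},y\rangle|\le\eta$ for all $k\le t\le T$. In both cases $f_i$ and $f_i^{[k]}$ have the same value and gradient at $y$. Every ideal oracle answer is therefore also the true answer, where for calls of the second type we use uniqueness of the solution. By induction over the calls, the true run coincides with the ideal run.

Finally apply (10) to $y=x_{i_0}^{(K)}$ and $t=K$. Since $\|\bar x_{i_0}\Pi_{i_0,K}\|=a\gamma^K$,

$$\|y-\bar x_{i_0}\|\ge a\gamma^K-\varepsilon\|\bar x_{i_0}\|-\varepsilon\|y-\bar x_{i_0}\|.$$

For small enough $\varepsilon$ this gives $\|y-\bar x_{i_0}\|\ge a\gamma^K/2$. By (9), the error is at least $a\gamma^K/4$ with probability at least $1/2$. Some fixed $U$ therefore yields an expected error of at least $a\gamma^K/8$. Together with the second part of (9), this proves the lemma. $\square$

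### C. Proof of Theorem IV.1

The certified values form an open, upward closed subset of $(0,1)$. This set is not empty. Indeed, by flooding gradients, all nodes can perform one step of projected gradient descent every $D+1$ rounds, so $\mathcal E_K$ decays geometrically. By Lemmas VI.1 and VI.2, every $\gamma$ close enough to one must then be certified.

The certified set is thus $(\gamma_*,1)$ with $\gamma_*<1$, and Lemma V.4 gives (i). If $\gamma_*>0$, it is not certified, and Lemmas VI.1 and VI.2 give (ii). If $\gamma_*=0$, (ii) is trivial.

PDMM with $z^{(0)}=0$ is a distributed algorithm with $Q=1$, and $\|z^*\|$ is at most a constant times $\|x^*\|+\|\nabla f(x^*)\|$. Hence $\limsup_K\mathcal E_K^{1/K}\le\gamma$ for every $\gamma\in(\gamma_*,1)$, which completes the proof. $\square$

## VII. CONSENSUS AND DISTRIBUTED PARAMETER SELECTION

### A. Closed Form Step Sizes

Consider consensus on a tree. Regard each edge as a unit segment, and choose a *centre* $o$, which may be a node or an interior point of an edge. Let $\theta>0$ be the unique solution of

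$$\sum_i(\beta_i-\mu_i)\sinh^2\big(\theta\,d(i,o)\big)=\sum_i\mu_i.\tag{11}$$

Define

$$\tau_i=2\theta\,d(i,o),\qquad h_i=\ell_i\sinh\tau_i,\qquad m_i=c_i-\ell_i\cosh\tau_i.$$

Equation (11) says that $\sum_im_i=0$.

For a node $i\ne o$, let $p(i)$ be its neighbour in the direction of $o$, and call its other neighbours its children. Let $\bar h_i$ and $\bar m_i$ be the sums of $h_j$ and $m_j$ over $i$ and its descendants. Set

$$\rho_{i|p(i)}=\bar h_i-\bar m_i,\qquad\rho_{p(i)|i}=\bar h_i+\bar m_i.\tag{12}$$

If $o$ lies inside an edge $(i,j)$, then $p(i)=j$, $p(j)=i$ and $\bar m_i=-\bar m_j$. In this case we require $\bar h_i=\bar h_j$, which makes (12) consistent.

By Remark 1, the resulting method is ordinary PDMM with positive edge step sizes $\rho_{i\,p(i)}=\bar h_i$, applied to the costs $f_i-\frac{m_i}2\|\cdot\|^2$. These costs are convex because $m_i\le\mu_i$. Each primal update is thus a strongly convex minimisation.

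**Lemma VII.1.** *With the step sizes (12), the conclusions of Theorem IV.1(i) hold for consensus with $\gamma=e^{-\theta}$.*

*Proof.* All variables below denote deviations from the fixed point, and we absorb the sign $s_{i|j}$ into $z_{i|j}$. At node $i$, write $x$ for the primal deviation, $\tilde g$ for the deviation of the gradient of the shifted cost, and $y_j=z_{i|j}-\rho_{ij}x$. The updates read

$$\tilde g=\sum_jy_j,\qquad z_{i|j}=\rho_{ij}x+y_j,\qquad z_{j|i}^+=\rho_{ij}x-y_j.$$

Suppose that $i\ne o$ and write $p=p(i)$. For $h>0$ define

$$\begin{aligned}\psi(h,y)&=\big(\|y\|^2/h+h\|x\|^2\big)\sinh\tau_i-2\langle y,x\rangle\cosh\tau_i\\&=\frac1{2h}\big(e^{\tau_i}\|hx-y\|^2-e^{-\tau_i}\|hx+y\|^2\big).\end{aligned}$$

Inequality (1) is exactly $\psi(h_i,\tilde g)\le0$. The function $\psi$ is jointly convex and positively homogeneous, and hence subadditive. With sums running over the children of $i$,

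$$(\rho_{ip},y_p)=(h_i,\tilde g)+\sum_j(\rho_{ij},-y_j).$$

It follows that $\psi(\rho_{ip},y_p)\le\sum_j\psi(\rho_{ij},-y_j)$, that is,

$$\frac{e^{\tau_i}}{\rho_{ip}}\|z_{p|i}^+\|^2+\sum_j\frac{e^{-\tau_i}}{\rho_{ij}}\|z_{j|i}^+\|^2\le\frac{e^{-\tau_i}}{\rho_{ip}}\|z_{i|p}\|^2+\sum_j\frac{e^{\tau_i}}{\rho_{ij}}\|z_{i|j}\|^2.\tag{13}$$

If $i=o$, regard all its neighbours as children. Then (13) holds without the terms in $p$, since the left side minus the right side equals $-4\langle\tilde g,x\rangle\le0$.

Let the weights $W_{i|j}$ be the coefficients on the right of (13). A child $j$ has $\tau_j=\tau_i+2\theta$, and an edge $(i,p)$ with $o$ in its interior has $\tau_i+\tau_p=2\theta$. In both cases, the coefficient of each message on the left of (13) is $e^{2\theta}$ times the weight of that message. Summing over nodes gives $e^{2\theta}\|z^+\|_W^2\le\|z\|_W^2$. The primal bound follows from strong convexity of the updates. $\square$

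**Theorem VII.1.** *For consensus on a tree, let $\theta_*>0$ be the unique solution of*

$$\min_o\ \sum_i(\beta_i-\mu_i)\sinh^2\big(\theta_*d(i,o)\big)=\sum_i\mu_i,\tag{14}$$

*where $o$ ranges over all points of the tree. Then $\gamma_*=e^{-\theta_*}$, and $\mathcal E_Ke^{\theta_*K}$ is bounded above and below by positive constants independent of $K$. PDMM attains this rate with the step sizes (12) at a minimising centre.*

*Proof.* The left side of (14) increases continuously and strictly from zero to infinity, so $\theta_*$ is well defined. Let $o$ be a minimiser. For each component $\mathcal B$ of the tree with $o$ removed, let $H_{\mathcal B}=\sum_{i\in\mathcal B}h_i$.

Moving $o$ into $\mathcal B$ changes the sum in (14) at the rate $2\theta_*(\sum_{\mathcal B'\ne\mathcal B}H_{\mathcal B'}-H_{\mathcal B})$. So no $H_{\mathcal B}$ exceeds the sum of the others. In particular, if $o$ lies inside an edge then the two sums agree. Lemma VII.1 therefore applies and gives the upper bound.

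For the lower bound we exhibit an obstruction. The numbers $H_{\mathcal B}$ are the side lengths of a closed, possibly degenerate, planar polygon. If $\omega_{\mathcal B}$ are the directions of its sides, then $\sum_{\mathcal B}H_{\mathcal B}\Gamma_{\mathcal B}=0$, where

$$\Gamma_{\mathcal B}=\begin{bmatrix}\cos\omega_{\mathcal B}&\sin\omega_{\mathcal B}\\\sin\omega_{\mathcal B}&-\cos\omega_{\mathcal B}\end{bmatrix}.$$

Put $Y_i=\exp(\tau_i\Gamma_{\mathcal B})$ for $i\in\mathcal B$, and $Y_o=I$ if $o$ is a node. The eigenvalues of $Y_i$ are $e^{\pm\tau_i}$. All neighbours satisfy $Y_j\succeq e^{-2\theta_*}Y_i$. Within a component this holds because the matrices commute, and on the remaining edges it holds because $\tau_i+\tau_j=2\theta_*$.

Let $g_i=c_iI-\ell_iY_i^{-1}$. This equals $m_iI+h_i\Gamma_{\mathcal B}$ for $i\in\mathcal B$, and $m_oI$ at $o$. These matrices sum to zero, so there are $2\times2$ matrices $\Lambda_{ij}$ with $g_i=\sum_js_{i|j}\Lambda_{ij}$.

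Let $G_i$ be the Gram matrix of $(I,(\Lambda_{ij})_j)$ in the inner product $\langle P,P'\rangle_i=\operatorname{tr}(P^TY_iP')$. Then $G_{i|j}$ and $G_{j|i}$ are Gram matrices of the same pair $(I,\Lambda_{ij})$ in two such inner products, so $G_{j|i}\succeq e^{-2\theta_*}G_{i|j}$. Moreover,

$$\operatorname{tr}(\Phi_iE_iG_iE_i^T)=\ell_i\big(\operatorname{tr}Y_i^{-1}-\operatorname{tr}Y_i\big)=0.$$

Thus (6) holds for $\gamma=e^{-\theta_*}$, and Lemma VI.2 completes the proof. $\square$

### B. Step Size Selection on Arbitrary Networks

For consensus on a network with cycles we run PDMM on a spanning tree. The following procedure selects the tree and the step sizes. Like Algorithm 4 of [2], it assumes that $D$ is known and begins by diffusing an extreme value.

---

**Algorithm 2** Distributed step size selection

1. Each node draws an exponential random variable of rate $\ell_i$. The minimum is diffused for $D$ rounds with a hop counter. Its owner becomes the centre $o$. Every other node takes as $p(i)$ a neighbour from which the winning value first arrived.
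2. The sums of $\ell_i$ and $\mu_i$ at each depth are passed up the tree, one depth per round.
3. The centre solves (11) and broadcasts $\theta$.
4. The sums $\bar h_i$ and $\bar m_i$ are accumulated towards the centre, and each edge sets its step sizes by (12).

---

This takes $\mathcal O(D)$ rounds with $\mathcal O(1)$ scalars per message. The tree preserves all distances from $o$, and $o=i$ with probability $\pi_i=\ell_i/\sum_j\ell_j$.

**Theorem VII.2.** *For consensus on any connected network, let $\theta_{\rm opt}=\limsup_K(-K^{-1}\ln\mathcal E_K)$, where the competing algorithms may use all edges. PDMM on the tree selected by Algorithm 2 contracts by $e^{-\theta}$ per round, and with probability at least $3/4$,*

$$\theta\ge\frac{\theta_{\rm opt}}{4C_B\ln N}.$$

*Proof.* The contraction is Lemma VII.1. Let $B=\sum_ic_i/\sum_i\ell_i$. We first show that every nonempty $S\subset V$ satisfies

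$$\sum_{i,j}\pi_i\pi_j\cosh\big(2\theta_{\rm opt}(d(i,S)-d(j,S))\big)\le B^2.\tag{15}$$

This is trivial if $S=V$. Otherwise, merge each level set $V_t=\{i:d(i,S)=t\}$ into one node. The result is a path, whose constants $\hat\mu_t,\hat\beta_t,\hat\ell_t$ we define as the sums over $V_t$. Given costs $\hat f_t$ on this path, set

$$f_i=\frac{\mu_i}2\|\cdot\|^2+\frac{\ell_i}{\hat\ell_t}\Big(\hat f_t-\frac{\hat\mu_t}2\|\cdot\|^2\Big)\in\mathcal F_i,\qquad i\in V_t.$$

The two problems have the same consensus solution, and the denominators in the definition of $\mathcal E_K$ agree up to constant factors. Node $t$ of the path can simulate all nodes of $V_t$ and their oracles without loss of rounds. Hence $\theta_{\rm opt}$ is at most the exponent (14) of the path. This gives (15), since for real numbers $r_i$,

$$\Big(\min_o\sum_i\pi_i\cosh\big(2\theta(r_i-o)\big)\Big)^2=\sum_{i,j}\pi_i\pi_j\cosh\big(2\theta(r_i-r_j)\big).$$

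Put $y_{ij}=\theta_{\rm opt}d(i,j)/(2C_B\ln N)$. Average (15) over the random set of Fact 4. Jensen's inequality gives $\sum_{i,j}\pi_i\pi_j\cosh4y_{ij}\le B^2$. By Markov's inequality, with probability at least $3/4$ the selected centre satisfies

$$\sum_i\pi_i(\cosh4y_{io}-1)\le4(B^2-1).$$

Now $\cosh4y-1\ge4(\cosh2y-1)$ and $\cosh2y\ge\cosh^2y$. Together with the Cauchy-Schwarz inequality these give $\sum_i\pi_i\cosh y_{io}\le B$. Equation (11) reads $\sum_i\pi_i\cosh(2\theta d(i,o))=B$, so the claim follows by monotonicity. $\square$

## VIII. WORKED EXAMPLES

### A. Two Nodes and Stars

For two nodes, (14) gives

$$\gamma_*^2=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad\hat\kappa=\frac{(\beta_1+\mu_2)(\beta_2+\mu_1)}{(\mu_1+\mu_2)(\beta_1+\beta_2)}.$$

This agrees with the tuned Peaceman-Rachford rate of [9], one iteration of which takes two rounds.

Next consider a star in which no leaf accounts for more than half of $\sum_{\rm leaves}(\beta_i-\mu_i)$. The hub is the optimal centre, and the same expression for $\gamma_*^2$ holds with

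$$\hat\kappa=1+\frac{\sum_{\rm leaves}(\beta_i-\mu_i)}{\sum_{i\in V}\mu_i}.$$

The optimal rate depends on sums of the local constants, whereas the bound of [10] depends on their extreme values.

### B. Paths

On a path with identical constants and $\kappa=\beta/\mu$, equation (14) becomes

$$\frac{\sinh N\theta_*}{N\sinh\theta_*}=\frac{\kappa+1}{\kappa-1},\qquad\text{so that}\qquad\theta_*\sim\sqrt{\frac{12}{(N^2-1)\kappa}}\quad\text{as }\kappa\to\infty.$$

The exponent in the bound of [2, Eq. (32)] is of order $1/(N^2\sqrt\kappa)$ on this network. The order $1/(N\sqrt\kappa)$ is known from [12]. Theorem VII.1 gives the exact exponent for every $N$ and $\kappa$, and shows that PDMM attains it.

### C. A Network with a Cycle

Theorem IV.1 does not extend to all networks. Consider consensus on a triangle with identical constants, $n=1$ and $f_i(x)=\mu x^2/2$. Take any step sizes for which Algorithm 1 is well defined. The iteration is a linear map on $\mathbb R^6$. Its trace is zero, because no message depends on its own previous value.

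The initial vectors for which all primal iterates vanish are those satisfying

$$\sum_js_{i|j}z_{i|j}=\sum_js_{i|j}z_{j|i}=0\qquad\forall i.$$

On the triangle they form one line, the circulation, which the iteration fixes pointwise. The map induced on the five-dimensional quotient thus has trace $-1$, and so has an eigenvalue of modulus at least $1/5$. Every mode of the quotient is visible in the primal iterates. Hence, for some $z^{(0)}$,

$$\limsup_k\|x^{(k)}-x^*\|^{1/k}\ge1/5.$$

Gradient descent needs one round per step on this network and has rate $(\kappa-1)/(\kappa+1)$, which is smaller than $1/5$ when $\kappa<3/2$.

## IX. CONCLUSIONS

For smooth, strongly convex problems with independent affine edge constraints on a tree, one linear matrix inequality determines the optimal dimension-independent rate of distributed optimisation. Its solutions yield symmetric step size matrices for PDMM, and its infeasibility yields problems that are hard for every distributed algorithm. For consensus, the optimal rate and step sizes are explicit, and a randomised procedure of $\mathcal O(D)$ rounds comes within a logarithmic factor of the optimal exponent on any connected network. We have not determined when positive definite step sizes suffice for general constraints, or how far PDMM can reduce the logarithmic factor by using edges outside a spanning tree.

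## REFERENCES

[1] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[2] T. Sherson, R. Heusdens and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv preprint, 2017.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," arXiv:1307.5561.

[4] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," arXiv:1410.8479.

[5] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," arXiv:1601.00194.

[6] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[7] G. Zhang, W. B. Kleijn and R. Heusdens, "On relationship between primal-dual method of multipliers and Kalman filter," arXiv preprint, 2017.

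[8] P. Sinha and E. de Sturler, "Coefficient-specific communication trees for consensus ADMM in decentralized imaging," arXiv:2612.24824.

[9] L. Briceño-Arias and F. Roldán, "Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting," arXiv:2601.12190.

[10] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," arXiv:2005.05238.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[13] D. Kovalev, A. Salim and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773.

[14] S. Zhang, W. Wu, Z. Li, J. Chen and T. T. Georgiou, "Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis," *IEEE Trans. Autom. Control*, pp. 8539–8554, 2024.

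[15] M. J. Gander, "Optimized Schwarz methods," *SIAM J. Numer. Anal.*, vol. 44, 2006.

[16] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[17] C. Langbort, R. S. Chandra and R. D'Andrea, "Distributed control design for systems interconnected over an arbitrary graph," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NIPS*, 2016.

[20] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[21] N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[22] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, vol. 52, 1985.

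[23] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.
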